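# Conservative Return Quantiles for All Policies at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline critic must be valid for all policies simultaneously, because the policy is chosen after seeing the data. Ma, Jayaraman and Bastani showed that a penalized distributional critic lower bounds every return quantile. Their result needs return densities bounded below by some $\zeta>0$, and its error is set by the least-sampled state-action pair. We remove both restrictions. Our critic is conservative for all history-dependent policies at once, with arbitrary bounded reward distributions and adaptively collected data. Its error for a policy is an explicit average over that policy's own rollouts. We prove that this average is optimal up to logarithmic factors at every transition kernel bounded away from determinism, for all sample counts. Under the original assumption, we also reduce the error of the original critic from $\tilde O(\zeta^{-1}H\sqrt{|\mathcal S|/n})$ to $\tilde O(\zeta^{-1}\sqrt{H|\mathcal S|/n})$, where $H=(1-\gamma)^{-1}$ and $n$ is the number of samples per pair. This rate is minimax for simultaneous guarantees over returns with $\zeta^{-1}$-Lipschitz quantile functions.

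## 1 Introduction

Risk-sensitive offline reinforcement learning (RL) needs lower bounds on the whole return distribution. Since the learner optimizes against these bounds, they must remain valid for a policy that depends on the data.

Ma, Jayaraman and Bastani [1] gave such bounds with conservative distribution evaluation (CDE), which subtracts a penalty from all quantiles at each Bellman update. The concentration event in their proof does not involve the policy, so their main theorem covers all stationary policies that satisfy its hypotheses. The theorem has three limitations. It excludes returns with atoms, gaps or vanishing densities. One poorly sampled state-action pair weakens its error bound for every policy. Finally, it adds up one-step errors linearly over the horizon.

We address all three with *uniformly conservative distributional evaluation* (UCDE). For every $k$, UCDE loses at most $\gamma^kH$ in the value of a quantile. In the quantile level it loses, up to a logarithmic factor, at most

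$$
\mathbb E^\pi\sqrt{\min\Big\{1,\ \sum_{t<k}\frac{1}{n(s_t,a_t)\,P(s_{t+1}\mid s_t,a_t)}\Big\}},
$$

where $n(s,a)$ is the sample count (Theorem 3.2). Thus each transition of a rollout is charged the reciprocal of its expected count in the dataset. A local lower bound shows that this quantity is unavoidable (Theorem 4.1). The same analysis improves the guarantee for CDE itself by a factor $\sqrt H$ (Theorem 3.4), with a matching minimax bound (Theorem 4.2).

A key step concerns continuous rewards, whose empirical and true laws are mutually singular. We show that their squared Hellinger distance is nevertheless $O(\log n/n)$ *up to stochastic order*. This suffices to compare whole rollouts through likelihood ratios.

**Related work.** Iwaki and Osogami [2] extend CDE to quantile-dependent penalties, with a one-step bound that needs a positive density. For a fixed policy, Zhang et al. [3] obtain Kolmogorov error $\tilde O(H^2/\sqrt n)$ under bounded reward densities. Minimax rates in the 1-Wasserstein distance are known [4, 5], but that distance does not control individual quantiles. Cheng, Peng and Zhang [6] and Cheng and Zhang [7] treat fixed points with finitely many quantiles under density conditions. Fixed-policy bounds can avoid the factor $\sqrt{|\mathcal S|}$, and we do not claim to improve on them for a single prespecified policy. Our lower bounds show that simultaneous guarantees must pay this factor.

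Simultaneous guarantees are known for reward distributions in contextual bandits [8] and for expected returns in MDPs [9]. Theorem 4.2 follows the idea of Yin and Wang [9] of embedding a distribution estimation problem in the choice of policy.

Our update is a form of robust dynamic programming [10, 11]. Our comparison of rollout laws is related to Hellinger chain rules [12] and to the analytic proxy for total variation between product measures in [13]. The reward lemma uses Spitzer's cyclic argument [14]. The logarithmic behavior of the concave majorant behind it goes back to Groeneboom and Pyke [15].

## 2 Background

**MDPs and policies.** Let $\mathcal S,\mathcal A$ be finite, $\gamma\in(0,1)$ and $H=(1-\gamma)^{-1}$. As in [1], a pair $x=(s,a)$ generates a reward from $R_x$ and, independently, a next state from $P_x$. Rewards lie in $[0,1]$. A *policy* chooses $a_t$, possibly at random, from the history $(x_0,\dots,x_{t-1},s_t)$. It does not otherwise observe rewards.

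Let $Z^\pi(x)=\sum_t\gamma^tr_t$ be the return from $x_0=x$, and let $G_k=\sum_{t<k}\gamma^tr_t$. Define $q^\pi_x(\tau)=\inf\{z:F_{Z^\pi(x)}(z)\ge\tau\}$ for $\tau\in(0,1]$, and $q_x^\pi(\tau)=0$ for $\tau\le0$. The distance $\bar d_\infty$ between two families of return distributions is the supremum difference of their quantiles over $x$ and $\tau$.

**Offline data.** Each pair $x$ has an infinite i.i.d. sequence of samples from $R_x\otimes P_x$, and the dataset contains the first $n_x\ge0$ of them. In our upper bounds the counts may depend arbitrarily on the samples, which covers replay buffers. In our lower bounds the counts are fixed and the sequences are independent.

Let $\hat R_x,\hat P_x$ be the empirical laws, and let $K_x\le|\mathcal S|$ be the number of distinct successors observed at $x$. For $\delta\in(0,1)$, set

$$
L_x=\log\frac{5|\mathcal S|^2|\mathcal A|(n_x+2)^3}{\delta},\qquad \varepsilon_x=1\wedge\frac{K_x+L_x}{n_x}.
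$$

Here $\wedge$ is the minimum and $1/0=\infty$. The letter $C$ denotes universal constants. We write $D(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\le2$ for the squared Hellinger distance, and $\preceq$ for first-order stochastic order.

**CDE.** For stationary $\pi$, the distributional Bellman operator $\mathcal T^\pi$ maps $Z$ to the law of $r+\gamma Z(s',a')$. Its empirical version $\hat{\mathcal T}^\pi$ uses $\hat R$ and $\hat P$. CDE applies $\hat{\mathcal T}^\pi$ and then subtracts a penalty $c_x$. Let $q^{\pi,c}_x$ be the quantile function of its fixed point.

Suppose that every $F_{Z^\pi(x)}$ is smooth with derivative at least $\zeta$. Theorem 3.6 of [1] gives, with probability $1-\delta$,

$$
H\min_y(c_y-\Delta_y)\le q^\pi_x(\tau)-q_x^{\pi,c}(\tau)\le H\max_y(c_y+\Delta_y),\qquad
\Delta_y=\frac1\zeta\sqrt{\frac{5|\mathcal S|}{n_y}\log\frac{4|\mathcal S||\mathcal A|}\delta}. \tag{1}
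$$

The upper bound is printed there with $c-\Delta$, but the argument gives $c+\Delta$.

## 3 Uniformly conservative distributional policy evaluation

Let $\mathcal R_x$ be the set of laws $R'$, supported on $0$, $1$ and the rewards observed at $x$, such that

$$n_xD(R',\hat R_x)\le16L_x.$$

Let $\mathcal P_x$ be the set of laws $P'$ on $\mathcal S$ such that

$$
n_xD(P',\hat P_x)\le6K_x+3L_x,\qquad n_x\max_{s'}\Big(\sqrt{P'(s')}-\sqrt{\hat P_x(s')}\Big)^2\le L_x .
$$

The inequalities are omitted when $n_x=0$. Both sets are compact, convex and finite-dimensional.

A *scenario* $\nu$ generates a rollout as follows. At time $t$ it selects a law in $\mathcal P_{x_t}$ and draws $s_{t+1}$. It then selects a law in $\mathcal R_{x_t}$ and draws $r_t$. Each selection may depend on everything drawn so far. Let $q^{\pi,\nu}_x$ be the resulting return quantile function. UCDE outputs

$$
\tilde q^\pi_x(\tau)=\inf_\nu q^{\pi,\nu}_x(\tau).
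$$

For stationary policies, this estimate is obtained by a Bellman iteration, as CDE is.

**Lemma 3.1.** *For stationary $\pi$, define*

$$
F_{\tilde{\mathcal T}^\pi Z(x)}(z)=\max_{P'\in\mathcal P_x}\sum_{s'}P'(s')\max_{R'\in\mathcal R_x}\sum_{r,a'}R'(r)\,\pi(a'\mid s')\,F_{Z(s',a')}\Big(\frac{z-r}\gamma\Big).
$$

*Then $\tilde{\mathcal T}^\pi$ is a $\gamma$-contraction in $\bar d_\infty$ on families of laws on $[0,H]$, and its fixed point has quantile functions $\tilde q_x^\pi$.*

The proof is in Appendix A.1. To state our main theorem, define for a vector of counts $m$

$$
\mathcal E^\pi_k(x;m)=\mathbb E^\pi_x\sqrt{1\wedge\sum_{t<k}\frac1{m_{x_t}P_{x_t}(s_{t+1})}},\qquad
B^\pi_k(x)=\mathbb E^\pi_x\sum_{t<k}\varepsilon_{x_t}.
$$

The expectations are over a fresh rollout in the true MDP, with the dataset held fixed. We write $n/L$ for the vector $(n_x/L_x)_x$.

**Theorem 3.2.** *With probability at least $1-\delta$, simultaneously for all policies $\pi$, pairs $x$, levels $\tau\in(0,1]$ and integers $k\ge1$,*

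$$
q^\pi_x(\tau-\eta)-\gamma^kH\ \le\ \tilde q^\pi_x(\tau)\ \le\ q^\pi_x(\tau),
\qquad
\eta=C\min\Big\{\mathcal E^\pi_k(x;n/L),\ \sqrt{\tau B_k^\pi(x)}\Big\}.
$$

The proof is in Appendix A.2. The theorem needs no regularity or coverage assumption, and the algorithm does not use $k$. Some loss in the level $\tau$ is necessary in this generality, since a quantile can jump under an arbitrarily small change of the MDP.

Pairs that $\pi$ never visits contribute nothing to $\eta$. If $\pi$ reaches an unsampled pair with probability $p$, those rollouts contribute at most $p$ to $\mathcal E_k^\pi$, whereas (1) is vacuous. With $n$ samples per pair, $\rho\in(0,1]$ and $k=\lceil H\log(H/\rho)\rceil$, the loss in value is at most $\rho$ and

$$
\eta\le C\sqrt{\tau k\,\big(\max_xK_x+\log(2|\mathcal S||\mathcal A|n/\delta)\big)/n}.
$$

Because the theorem is simultaneous, it applies to a learned policy. For a probability density $g$ on $[0,1]$, let $\Phi_g(q)=\int_0^1q(\tau)g(\tau)\,d\tau$.

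**Corollary 3.3.** *On the event of Theorem 3.2, the following holds for every bounded $g$ and policy class $\Pi$. If $\hat\pi$ maximizes $\Phi_g(\tilde q_x^\pi)$ over $\Pi$, then for all $\pi\in\Pi$ and $k$,*

$$
\Phi_g(q^\pi_x)-\Phi_g(q_x^{\hat\pi})\le CH\|g\|_\infty\,\mathcal E_k^\pi(x;n/L)+\gamma^kH .
$$

*For conditional value-at-risk (CVaR) at level $\alpha$, where $g=\alpha^{-1}\mathbf 1_{[0,\alpha]}$, the first term can be replaced by $CH\sqrt{B_k^\pi(x)/\alpha}$.*

Indeed, $\Phi_g(q_x^{\hat\pi})\ge\Phi_g(\tilde q_x^{\hat\pi})\ge\Phi_g(\tilde q_x^\pi)$. Also, $\int_0^\alpha(q^\pi_x(\tau)-q^\pi_x(\tau-\eta))\,d\tau\le H\eta$ for every constant $\eta\ge0$ and $\alpha\le1$. Take $\eta=C\mathcal E_k^\pi$ and $\alpha=1$ for the first claim, and $\eta=C\sqrt{\alpha B_k^\pi}$ for the second. Only the coverage of the comparator $\pi$ enters these bounds.

Finally, we return to CDE. Call a stationary policy *$\zeta$-regular* if every $q^\pi_x$ is $\zeta^{-1}$-Lipschitz on $(0,1]$. The assumption behind (1) implies this property.

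**Theorem 3.4.** *Suppose all $n_x\ge1$. With probability at least $1-\delta$, for all $\zeta$-regular $\pi$, penalties $c$, pairs $x$ and levels $\tau\in(0,1]$,*

$$
H\min_yc_y-\Gamma\le q^\pi_x(\tau)-q^{\pi,c}_x(\tau)\le H\max_yc_y+\Gamma,\qquad
\Gamma=\frac C\zeta\sqrt{1\wedge H\max_y\varepsilon_y}.
$$

*In particular, the penalty $c\equiv\Gamma/H$ is conservative and has error at most $2\Gamma$.*

The proof is in Appendix A.3. With $n$ samples per pair, it replaces the quantity $H^2|\mathcal S|\log(4|\mathcal S||\mathcal A|/\delta)$ under the square root in (1) by $H(|\mathcal S|+\log(2|\mathcal S||\mathcal A|n/\delta))$, up to a constant.

## 4 Lower bounds

We first show that $\mathcal E_k^\pi$ is the right quantity at individual instances. Fix a kernel $P$, counts $n$, a policy $\pi$, a pair $x$ and an integer $k\ge1$. Let $\mathcal N(P)$ be the set of kernels $P'$ such that, for all pairs $y$ and states $s'$,

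$$
|P'_y(s')-P_y(s')|\le\tfrac1{10}\min\Big\{P_y(s'),\sqrt{P_y(s')/n_y}\Big\}.
$$

The bound in Theorem 3.2 does not depend on the rewards, and we choose them as follows. All existing actions pay $0$. We add two actions $a^+,a^-$ that leave the state unchanged, pay $1$ and $0$ respectively, and have $n_0$ samples at each state.

Let $\phi$ be a $[0,1]$-valued function of $(x_0,\dots,x_{k-1},s_k)$. The policy $\pi_\phi$ follows $\pi$ before time $k$. It then plays $a^-$ forever with probability $\phi$, and $a^+$ forever otherwise. An algorithm *attains $(\eta,\rho)$*, where $\eta,\rho\ge0$, if under each $P'\in\mathcal N(P)$, with probability at least $0.9$, its outputs $\ell(\phi)$ satisfy

$$
q_x^{\pi_\phi}(1/2-\eta)-\rho\le\ell(\phi)\le q_x^{\pi_\phi}(1/2)\qquad\text{for all }\phi. \tag{2}
$$

The algorithm may know $P$, $\pi$ and the rewards.

**Theorem 4.1.** *Let $\mathcal E=\mathcal E_k^\pi(x;n)$, computed under $P$.*

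*(a) Suppose that $P_y(s')\le1-\beta$ for all original pairs $y$ and all $s'$, where $\beta>0$. For any $n_0$, an algorithm attaining $(\eta,\rho)$ with $\rho<\gamma^kH$ has*

$$
\eta\ge\frac{\beta\mathcal E}{C\log(2/(\beta\mathcal E))}.
$$

*(b) For every $\rho>0$ and all sufficiently large $n_0$, UCDE with $\delta=0.1$ attains $(C\sqrt{L_{\max}}\,\mathcal E,\rho)$, where $L_{\max}$ is the largest $L_y$ over the original pairs.*

The proof is in Appendix A.4. Our second lower bound concerns Theorem 3.4 and uses only deterministic stationary policies.

**Theorem 4.2.** *Let $|\mathcal S|\ge6$, $|\mathcal A|\ge2$, $\gamma\ge1/2$, $\zeta\ge1-\gamma$ and $n\ge1$. There are a pair $x$ and a finite family of MDPs, in which every stationary policy is $\zeta$-regular, with the following property. Suppose an algorithm receives $n$ samples per pair and, in each MDP of the family, with probability at least $0.9$, outputs numbers satisfying $0\le q_x^\pi(1/2)-\ell(\pi)\le\Gamma'$ for all deterministic stationary $\pi$. Then*

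$$
\Gamma'\ge\frac1{C\zeta}\sqrt{1\wedge\frac{H|\mathcal S|}n}.
$$

The proof is in Appendix A.5. At $\delta=0.1$, Theorems 3.4 and 4.2 match up to a constant whenever $\log(|\mathcal A|n)=O(|\mathcal S|)$. The hard instances have atoms, so this minimax statement refers to the $\zeta$-regular class.

## 5 Conclusion

Return quantiles can be bounded from below for all policies at once without density or coverage assumptions. For transition kernels bounded away from determinism, the cost is $\mathcal E_k^\pi$ up to logarithmic factors.

Our local lower bound does not cover deterministic transitions, and it does not determine the best dependence on $\tau$ in the tails. Policies that react to random rewards not recorded in the state are also outside our analysis.

## A Proofs

We use two classical inequalities. Let $(M_i)_{i\le N}$ be a martingale with $M_0=0$, and let $[M]$ be the sum of its squared increments. Davis's inequality [16] gives $\mathbb E|M_N|\le C\,\mathbb E\sqrt{[M]}$. Burkholder's inequality [17] gives $a\Pr(\sqrt{[M]}>a)\le3\,\mathbb E|M_N|$ for $a>0$.

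### A.1 Proof of Lemma 3.1

The defining expression is a nondecreasing, continuous function of finitely many CDF values. It equals $0$ for $z<0$ and $1$ for $z\ge H$, so it is a CDF on $[0,H]$. The operator preserves stochastic order and turns a shift by $b$ into a shift by $\gamma b$. It is therefore a $\gamma$-contraction in the complete metric $\bar d_\infty$. The same argument applies to $\hat{\mathcal T}^\pi$.

By backward induction, the $k$-th iterate from $Z\equiv0$ has CDF $\max_\nu\Pr^{\pi,\nu}(G_k\le z)$. Its quantile function is thus the infimum over $\nu$ of the quantile functions of $G_k$. This is within $\gamma^kH$ of $\tilde q^\pi_x$. Let $k\to\infty$. ∎

### A.2 Proof of Theorem 3.2

We use three lemmas, proved in Appendices A.6–A.8. The first provides an event that does not involve any policy.

**Lemma A.1.** *With probability at least $1-\delta$, for all $x$:*

1. *there are $R_x^-,R_x^+\in\mathcal R_x$ with $R_x^-\preceq R_x\preceq R_x^+$;*
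2. *$P_x\in\mathcal P_x$;*
3. *$K_x\le2\sum_{s'}(1\wedge n_xP_x(s'))+L_x$.*

The second compares two laws of a sequence through their conditional laws.

**Lemma A.2.** *Let $\mathbb P,\mathbb Q$ be laws of a finite-valued sequence $Y_1,\dots,Y_N$, with conditional laws $p_i,p_i'$ given the past. Take expectations under $\mathbb P$, and set*

$$
\xi_i=\Big(2\wedge\frac{p_i'(Y_i)}{p_i(Y_i)}\Big)-1,\quad \sigma_i=\sum_y(p_i'(y)-2p_i(y))_+,\quad W=\sum_i\xi_i^2,\quad\Sigma=\sum_i\sigma_i,\quad b=\mathbb E(W+\Sigma).
$$

*For every $[0,1]$-valued function $f$ of the sequence,*

$$
\mathbb Qf-\mathbb Pf\le C\,\mathbb E\big[\sqrt{1\wedge W}+(1\wedge\Sigma)\big], \tag{3}
$$

$$
\mathbb Qf-\mathbb Pf\le\sqrt{b\,\mathbb Pf}+6b. \tag{4}
$$

*Moreover,*

$$
\xi_i^2\le6\Big(\sqrt{p_i'(Y_i)/p_i(Y_i)}-1\Big)^2,\qquad \mathbb E[\xi_i^2\mid Y_{<i}]+\sigma_i\le6D(p_i,p_i'). \tag{5}
$$

The third is a stopping-time comparison in the style of [17].

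**Lemma A.3.** *Let $(\mathcal F_t)$ be a filtration, and let $w_t,v_t\ge0$ be $\mathcal F_{t+1}$-measurable for $t<k$. Suppose that $a>0$ and $\mathbb E[w_t\wedge a\mid\mathcal F_t]\le\kappa\,\mathbb E[v_t\wedge a\mid\mathcal F_t]$ for all $t$. Then*

$$\mathbb E\Big[a\wedge\sum_tw_t\Big]\le(2\kappa+1)\,\mathbb E\Big[a\wedge\sum_tv_t\Big].$$

*If the hypothesis holds for all $a\in(0,1]$, then $\mathbb E\sqrt{1\wedge\sum_tw_t}\le(2\kappa+1)\,\mathbb E\sqrt{1\wedge\sum_tv_t}$.*

We now work on the event of Lemma A.1.

**Conservatism.** The model $(P,R^-)$ is a scenario. Its state-action sequence has the true law, because the policy does not observe rewards. Conditionally on that sequence, its rewards can be coupled to lie below the true rewards. Hence $\tilde q_x^\pi\le q_x^\pi$.

**Comparing rollouts.** Fix a scenario $\nu$. Let $\mathbb Q$ be the law of $(s_{t+1},r_t,a_{t+1})_{t<k}$ under $\nu$, and let $\mathbb P^+$ be its law under $(P,R^+)$. Apply Lemma A.2 with reference law $\mathbb P^+$, revealing the coordinates in the order listed. Action coordinates have $\xi=\sigma=0$.

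For $P'\in\mathcal P_y$ and $R'\in\mathcal R_y$, the triangle inequality and $D\le2$ give

$$
D(P',P_y)\le24\varepsilon_y,\qquad D(R',R_y^\pm)\le64\Big(1\wedge\frac{L_y}{n_y}\Big),\qquad \Big(\sqrt{P'(s')}-\sqrt{P_y(s')}\Big)^2\le\frac{4L_y}{n_y}. \tag{6}
$$

By (5), $b\le CB_k^\pi(x)$.

Let $\mathcal F_t$ be the history up to $x_t$, including past rewards, and put

$$
v_t=1\wedge\frac{L_{x_t}}{n_{x_t}P_{x_t}(s_{t+1})}.
$$

Part 3 of Lemma A.1 and subadditivity of $u\mapsto u\wedge(L_{x_t}/n_{x_t})$ give

$$
\varepsilon_{x_t}\le4\sum_{s'}\Big(P_{x_t}(s')\wedge\frac{L_{x_t}}{n_{x_t}}\Big)=4\,\mathbb E[v_t\mid\mathcal F_t].
$$

By (5) and (6), the two terms $\sigma$ at time $t$ sum to at most $C\varepsilon_{x_t}$. Lemma A.3 with $a=1$ therefore yields

$$\mathbb E[1\wedge\Sigma]\le C\,\mathbb E\Big[1\wedge\sum_tv_t\Big]\le C\mathcal E_k^\pi(x;n/L).$$

Again by (5) and (6), the state coordinate at time $t$ has $\xi^2\le24v_t$. The reward coordinate has $\mathbb E[\xi^2\mid\mathcal F_t,s_{t+1}]\le384v_t$. By Jensen's inequality, the sum $w_t$ of these two squares satisfies the hypothesis of Lemma A.3 for every $a$, with $\kappa=408$. Thus $\mathbb E\sqrt{1\wedge W}\le C\mathcal E_k^\pi(x;n/L)$.

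**Passing to quantiles.** Let $z=q_x^{\pi,\nu}(\tau)$, $f=\mathbf 1\{G_k\le z\}$ and $u=\mathbb P^+f$. Rewards are nonnegative, so $\mathbb Qf\ge\tau$. By (3), $u\ge\tau-C\mathcal E_k^\pi(x;n/L)$.

We also have $u\ge\tau-7\sqrt{\tau b}$. This is trivial if $u\ge\tau$ or $b\ge\tau$, and otherwise it follows from (4). Hence $u\ge\tau-\eta$.

Since $R\preceq R^+$, in the true MDP we have

$$
F_{Z^\pi(x)}(z+\gamma^kH)\ge\Pr(G_k\le z)\ge u\ge\tau-\eta .
$$

So $q_x^\pi(\tau-\eta)\le z+\gamma^kH$. Taking the infimum over $\nu$ completes the proof. ∎

### A.3 Proof of Theorem 3.4

Work on the event of Lemma A.1. Let $k=\lceil H\rceil$, so that $\gamma^k\le1/e$, and let $Z'=(\hat{\mathcal T}^\pi)^kZ^\pi$. Fix $x$ and $z$, and consider

$$f=F_{Z^\pi(x_k)}\big((z-G_k)/\gamma^k\big).$$

Its mean is $F_{Z^\pi(x)}(z)$ in the true model and $F_{Z'(x)}(z)$ in the empirical model. Let $\mathbb P^\pm$ be the rollout laws under $(P,R^\pm)$. Since $f$ is nonincreasing in each reward, $\mathbb P^+f\le F_{Z^\pi(x)}(z)\le\mathbb P^-f$.

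The empirical model is a scenario. Apply (4) to $f$ with reference $\mathbb P^+$, and to $1-f$ with reference $\mathbb P^-$. In both cases $b\le Ck\max_y\varepsilon_y$, by (5) and (6). Therefore

$$
\|F_{Z'(x)}-F_{Z^\pi(x)}\|_\infty\le\eta_0:=C\sqrt{1\wedge H\max_y\varepsilon_y}.
$$

Almost surely, every observed reward and successor lies in the corresponding true support. By induction over the $k$ updates, the support of $Z'(x)$ lies in that of $Z^\pi(x)$, and hence in $[q_x^\pi(0+),q_x^\pi(1)]$.

The $\tau$-quantile of $Z'(x)$ is thus at most $q_x^\pi(1\wedge(\tau+\eta_0))$. It is at least $q^\pi_x(\tau-\eta_0)$ if $\tau>\eta_0$, and at least $q_x^\pi(0+)$ otherwise. Regularity gives $\bar d_\infty(Z',Z^\pi)\le\eta_0/\zeta$.

The fixed point $\hat Z^\pi$ of $\hat{\mathcal T}^\pi$ now satisfies

$$
\bar d_\infty(\hat Z^\pi,Z^\pi)\le\gamma^k\bar d_\infty(\hat Z^\pi,Z^\pi)+\eta_0/\zeta,
$$

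so $\bar d_\infty(\hat Z^\pi,Z^\pi)\le2\eta_0/\zeta$. Finally, the CDE fixed point is the law of $\sum_t\gamma^t(r_t-c_{x_t})$ in the empirical model, and $\sum_t\gamma^tc_{x_t}$ lies between $H\min_yc_y$ and $H\max_yc_y$. ∎

### A.4 Proof of Theorem 4.1

We use a version of Assouad's method. A *dipole* $j$ consists of a pair $y$ and two of its successors, the smaller of whose probabilities is $p>0$. Its amplitude is $b_j=\frac1{10}\min\{p,\sqrt{p/n_y}\}$.

Fix a family of dipoles in which dipoles at the same pair have disjoint successors. For a sign vector $\omega$, let $P^\omega$ move mass $\omega_jb_j$ from the first successor of each dipole $j$ to the second. Then $P^\omega\in\mathcal N(P)$.

**Lemma A.4.** *For each $\omega$, let $\Omega_\omega$ be a set of datasets with probability at least $0.9$ under $P^\omega$. For any weights $\lambda_j\ge0$, there are $\omega,\omega'$ such that*

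$$\Omega_\omega\cap\Omega_{\omega'}\ne\emptyset,\qquad\sum_{j:\omega_j\ne\omega'_j}\lambda_j\ge\tfrac15\sum_j\lambda_j.$$

*Proof.* Flipping one sign changes a single law $P^\omega_y$, by at most $4b_j^2/p$ in $D$. Since $D$ is subadditive over independent samples and total variation is at most $\sqrt D$, the data law changes by at most $0.2$ in total variation.

Draw $\omega$ uniformly, then the data, and then $\omega'$ independently from the posterior given the data. Each $\omega'_j$ is a test for $\omega_j$, so $\Pr(\omega_j\ne\omega'_j)\ge0.4$. The data have the same joint law with $\omega'$ as with $\omega$, so they lie in $\Omega_\omega\cap\Omega_{\omega'}$ with probability at least $0.8$. The weighted fraction of disagreements, multiplied by the indicator of this event, therefore has mean at least $0.2$. ∎

For a randomized algorithm, we include its seed in the data.

**Part (a).** At each original pair, sort the positive transition probabilities as $p_1\ge p_2\ge\cdots$ and form the dipoles $(1,2),(3,4),\dots$. Consider a rollout of $\pi$ under $P$, with history $\mathcal F_t$ up to $x_t$. Put

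$$
\xi_t^\omega=\frac{P^\omega_{x_t}(s_{t+1})}{P_{x_t}(s_{t+1})}-1,\qquad u_t=100(\xi_t^\omega)^2,\qquad v_t=1\wedge\frac1{n_{x_t}P_{x_t}(s_{t+1})}.
$$

The $\xi_t^\omega$ are martingale differences. The variable $u_t\in[0,1]$ does not depend on $\omega$, and it equals $v_t$ when the successor has even rank.

*Step 1: the dipoles capture $\mathcal E$.* Fix $a\in(0,1]$ and let $\psi_i=(ap_i)\wedge(1/n_{x_t})$. Then

$$\mathbb E[v_t\wedge a\mid\mathcal F_t]=\sum_i\psi_i,\qquad\mathbb E[u_t\wedge a\mid\mathcal F_t]\ge\sum_{i\text{ even}}\psi_i.$$

Since $\psi_i$ is nonincreasing and $\sum_{i\ge2}p_i\ge\beta$,

$$2\sum_{i\text{ even}}\psi_i\ge\sum_{i\ge2}\psi_i\ge(a\beta)\wedge(1/n_{x_t})\ge\beta\psi_1.$$

Lemma A.3 with $\kappa=4/\beta$ gives $\mathbb E\sqrt{1\wedge\sum_{t<k}u_t}\ge\beta\mathcal E/9$.

Let $T$ be the first $t<k$ with $\sum_{i\le t}u_i\ge1$, or $k-1$ if there is none. Set $Y=\sum_{t\le T}u_t$ and $e_0=\mathbb E\sqrt Y$. Then $Y\le2$ and $e_0\ge\beta\mathcal E/9$.

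*Step 2: choosing two models.* Let $Y_j$ be the contribution of dipole $j$ to $Y$, and let $\lambda_j=\mathbb E[Y_j/\sqrt Y]$, with $0/0=0$. These weights sum to $e_0$. Apply Lemma A.4, taking $\Omega_\omega$ to be the event (2) under $P^\omega$. Let $Y'$ be the sum of $Y_j$ over the dipoles where the resulting $\omega,\omega'$ disagree. Then

$$\mathbb E\sqrt{Y'}\ge\mathbb E[Y'/\sqrt Y]\ge e_0/5.$$

*Step 3: their rollout laws are far apart.* Let $d$ be the total variation distance between the laws of $(x_0,\dots,s_k)$ under $P^\omega$ and $P^{\omega'}$. Let $\Lambda_t^\omega=\prod_{i<t,\ i\le T}(1+\xi_i^\omega)$ be the stopped likelihood ratio. The martingale $M=\Lambda^\omega-\Lambda^{\omega'}$ satisfies $\mathbb E|M_k|\le2d$. At a time $t\le T$ when a disagreeing dipole is traversed,

$$|M_{t+1}-M_t|=(\Lambda_t^\omega+\Lambda_t^{\omega'})\sqrt{u_t}/10.$$

Let $A_0$ be the event that all partial sums of $\sum_{t\le T}\xi_t^\omega$ are at least $-0.48$. The $L^2$ maximal inequality gives

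$$\Pr(A_0^c)\le\mathbb EY/20\le\sqrt2\,e_0/20.$$

On $A_0$, the inequality $\log(1+\xi)\ge\xi-\xi^2$ gives $\Lambda_t^\omega\ge1-0.48-0.02=1/2$ for all $t$. Thus $X=\sqrt{Y'/2}\,\mathbf 1_{A_0}\in[0,1]$ satisfies

$$
\sqrt{[M]}\ge X/15,\qquad\mathbb EX\ge\frac{e_0/5-e_0/10}{\sqrt2}\ge\mu:=\frac{\beta\mathcal E}{135}.
$$

Burkholder's inequality gives $\Pr(X>a)\le90d/a$. Integrating over $a\in[\mu/2,1]$ yields $\mu\le\mu/2+90d\log(2/\mu)$. Hence $d\ge\mu/(180\log(2/\mu))$.

*Step 4: a policy separates them.* Choose an event $A$ of histories with $\Pr_{\omega'}(A)-\Pr_\omega(A)=d$, and let $\phi=\frac12(1+\mathbf 1_A-\Pr_{\omega'}(A))$. The return of $\pi_\phi$ is $0$ or $\gamma^kH$. It is $0$ with probability $1/2$ under $\omega'$ and with probability $(1-d)/2$ under $\omega$.

Take a dataset in $\Omega_\omega\cap\Omega_{\omega'}$. Condition (2) under $\omega'$ forces $\ell(\phi)\le0$. If $\eta<d/2$, then (2) under $\omega$ forces $\ell(\phi)\ge\gamma^kH-\rho>0$. Therefore $\eta\ge d/2$, which proves (a).

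**Part (b).** Fix $P'\in\mathcal N(P)$ and let $f=\sqrt{1\wedge\sum_{t<k}v_t}$, with $v_t$ as in part (a). Apply (3) to the rollout laws under $P$ and $P'$. Here $\sigma_t=0$ and $\xi_t^2\le v_t$, so $\mathbb E_{P'}f\le C\mathcal E$.

Choose $k'\ge k$ with $\gamma^{k'}H\le\rho$, and let $L_0$ be the value of $L_y$ at the added pairs. Since $P'\ge P/2$, under $P'$ and for every $\phi$,

$$
\mathcal E_{k'}^{\pi_\phi}(x;n/L)\le\sqrt{2L_{\max}}\,\mathbb E_{P'}f+\sqrt{k'L_0/n_0}.
$$

As $\mathcal E>0$, the last term is at most $\mathcal E$ for large $n_0$. The claim follows from Theorem 3.2. ∎

### A.5 Proof of Theorem 4.2

Let $V=1/(2\zeta)\le H$ and $m=\lfloor(|\mathcal S|-4)/2\rfloor\ge|\mathcal S|/8$. The MDP has the following states.

- Two absorbing states $+$ and $-$ pay $(1-\gamma)V$ and $0$ per step. Any leftover state is a copy of $-$.
- At each of $2m$ leaves, action $1$ pays a reward uniform on $[0,(1-\gamma)V]$ and moves to $+$. Other actions pay $0$ and move to $-$.
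- At one further state $\star$, every action behaves like action $1$ at a leaf.
- A hub $o$ pays $0$. Under every action it stays put with probability $\gamma$, moves to $\star$ with probability $(1-\gamma)/2$, and moves to each leaf with probability $p=(1-\gamma)/(4m)$.

Let $x=(o,1)$ and group the leaves into $m$ dipoles at $x$. Our family consists of the resulting kernels $P^\omega$.

**Regularity.** The return from any pair away from the hub is constant or uniform on $[\gamma V,V]$. From the hub, the first arrival at another state is at time $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$. With these weights, the mixture of the uniform laws on $[\gamma^{t+1}V,\gamma^tV]$ is uniform on $[0,\gamma V]$.

For any policy, the return from the hub is therefore supported on $[0,\gamma V]$, and exits through $\star$ alone contribute density $1/(2\gamma V)\ge\zeta$ on this interval. So every stationary policy is $\zeta$-regular.

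**Separation.** Let $\pi_I$ play action $1$ at the hub and on a set $I$ of leaves, and another action on the remaining leaves. Its return from $x$ has law

$$(1-\theta)\delta_0+\theta\,\mathrm{Unif}[0,\gamma V],\qquad\theta=\tfrac12+HP^\omega_x(I)\in[\tfrac12,1].$$

The median is $\gamma V(1-1/(2\theta))$, whose derivative in $\theta$ is at least $\gamma V/2$.

By Lemma A.4 with equal weights, the algorithm succeeds on a common dataset for two sign vectors $\omega,\omega'$ that differ in at least $m/5$ dipoles. Let $I$ consist of the leaves that are more likely under $\omega$ than under $\omega'$. The two values of $\theta$ differ by at least

$$
H\cdot\frac m5\cdot\frac{2p}{10}\sqrt{1\wedge\frac1{np}}=\frac1{100}\sqrt{1\wedge\frac{4mH}n}.
$$

Both medians lie in $[\ell(\pi_I),\ell(\pi_I)+\Gamma']$, so $\Gamma'$ is at least $\gamma V/2\ge1/(8\zeta)$ times this quantity. ∎

### A.6 Proof of Lemma A.1

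Fix $x$ and a deterministic count $n\ge1$, and drop the subscript $x$. If $Y$ is binomial, Poisson or unit-scale Gamma with mean $\lambda$, then

$$
\Pr\big((\sqrt Y-\sqrt\lambda)^2>t\big)\le2e^{-t},\qquad\text{and hence}\qquad\mathbb E\,e^{(\sqrt Y-\sqrt\lambda)^2/3}\le2. \tag{7}
$$

This follows from Chernoff's bound, because both exponents $y\log(y/\lambda)-y+\lambda$ and $y-\lambda-\lambda\log(y/\lambda)$ are at least $(\sqrt y-\sqrt\lambda)^2$.

**Rewards.** Write the samples as $F_R^{-1}(U_i)$ with i.i.d. uniform $U_i$. Let $r_{(1)}\le\dots\le r_{(n)}$ be their order statistics, $r_{(0)}=0$ and $N=n+1$. Let $d_0,\dots,d_n$ be the spacings of the $U_i$ in $[0,1]$. Then $\sum_id_i\delta_{r_{(i)}}\preceq R$.

Let $w_0,\dots,w_n$ be the increments of the least concave majorant of the partial sums of $d$. These form a probability vector whose partial sums dominate those of $d$. Hence

$$R^-:=\sum_iw_i\delta_{r_{(i)}}\preceq R.$$

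To bound its distance from $\hat R$, represent $d$ as $N$ independent standard exponentials divided by their sum. Let $m_j$ be the lengths of the linear pieces of the majorant, and let $S_j$ be the sum of the exponentials in piece $j$. Set $Q=\sum_j(\sqrt{S_j}-\sqrt{m_j})^2$. We claim that

$$\mathbb E\,e^{Q/3}\le N+1. \tag{8}$$

Almost surely, a given composition $(m_1,\dots,m_J)$ of $N$ describes the pieces exactly when two conditions hold: the walk stays below its chord within each block, and the slopes $S_j/m_j$ decrease. Exactly one cyclic shift of each block stays below its chord. So, conditionally on the block sums, the first condition has probability $\prod_j1/m_j$. Exactly one of the $J!$ orders of the blocks has decreasing slopes. Summing over compositions and symmetrizing over these orders gives

$$
\mathbb E\,e^{Q/3}=\sum_J\frac1{J!}\sum_{m_1+\dots+m_J=N}\ \prod_j\frac{\mathbb E\exp\big((\sqrt{\mathrm{Gamma}(m_j)}-\sqrt{m_j})^2/3\big)}{m_j}.
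$$

By (7), this is at most the coefficient of $z^N$ in $\exp(2\sum_{m\ge1}z^m/m)=(1-z)^{-2}$. This proves (8). Consequently $Q\le3L$ except with probability $(n+2)e^{-L}$.

Let $u$ be uniform on $\{0,\dots,n\}$, and let $\vartheta\in[0,\pi/2]$ be the angle between the vectors $(\sqrt{m_j})_j$ and $(\sqrt{S_j})_j$. The first vector has squared length $N$, so

$$D(w,u)=2(1-\cos\vartheta)\le2\sin^2\vartheta\le2Q/N.$$

The uniform law on $\{1,\dots,n\}$ is within $2/N$ of $u$ in $D$, and merging equal atoms cannot increase $D$. Thus $D(R^-,\hat R)\le2(6L+2)/N\le16L/n$. Applying the same argument to $1-r$ gives $R^+$.

**Transitions.** Let $Y$ be Poisson with mean $\lambda$. Then

$$\mathbb E\big[e^{(\sqrt Y-\sqrt\lambda)^2/3};\,Y\ge1\big]\le2(1\wedge\lambda).$$

For $\lambda\ge1$ this is (7). For $\lambda\le1$ the left side is at most $\mathbb E[e^{Y/3};Y\ge1]=e^{\lambda(e^{1/3}-1)}-e^{-\lambda}\le2\lambda$. It follows that

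$$
\mathbb E\exp\Big(\tfrac13(\sqrt Y-\sqrt\lambda)^2-2\cdot\mathbf 1\{Y\ge1\}\Big)\le e^{-2\lambda/3}+2e^{-2}(1\wedge\lambda)\le1.
$$

Also, $\mathbb E\exp(\mathbf 1\{Y\ge1\})\le\exp(2(1\wedge\lambda))$.

Multiply these bounds over independent Poisson counts with means $nP(s')$. Conditioning on their total being $n$, an event of probability at least $1/(e\sqrt n)\ge1/(n+2)$, gives the multinomial law. Therefore

$$
\mathbb E\,e^{nD(P,\hat P)/3-2K}\le n+2,\qquad\mathbb E\,e^{K-2\sum_{s'}(1\wedge nP(s'))}\le n+2.
$$

By Markov's inequality, the first constraint defining $\mathcal P$ and part 3 each fail with probability at most $(n+2)e^{-L}$. By (7), the coordinatewise constraint fails with probability at most $2|\mathcal S|e^{-L}$.

**Union bound.** The total failure probability for $(x,n)$ is at most

$$5|\mathcal S|(n+2)e^{-L}=\frac{\delta}{|\mathcal S||\mathcal A|(n+2)^2}.$$

Summing over $x$ and $n\ge1$ covers all counts simultaneously. For $n=0$, take $R^-=\delta_0$ and $R^+=\delta_1$. ∎

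### A.7 Proof of Lemma A.2

Let $l$ be a likelihood ratio. If $l\le2$, then $(l-1)^2\le(1+\sqrt2)^2(\sqrt l-1)^2$. If $l>2$, then $1+(l-2)\le(1+\sqrt2)^2(\sqrt l-1)^2$. Outcomes with $p_i(y)=0$ contribute equally to $\sigma_i$ and to $D$. Since $(1+\sqrt2)^2<6$, (5) follows.

Next, note that $\mathbb E[\xi_i\mid Y_{<i}]=-\sigma_i$. Let $U=W+\Sigma$ and $J=\{U>1/4\}$. Let $T$ be the first index at which the partial sum of $\xi_i^2+\sigma_i$ exceeds $1/4$, or $N$ if there is none. Then $M=\sum_{i\le T}(\xi_i+\sigma_i)$ is the final value of a mean-zero martingale.

Off $J$, we have $T=N$ and $|\xi_i|\le1/2$ for all $i$. There, the likelihood ratio of the whole sequence is at least

$$\prod_i(1+\xi_i)\ge\exp\Big(\sum_i\xi_i-W\Big)\ge1+M-U.$$

Set $g=1-(1-f)\mathbf 1_{J^c}\in[0,1]$. Then $1-\mathbb Qf\ge\mathbb E[(1-g)(1+M-U)]$. Using $\mathbb EM=0$ and $g\le f+\mathbf 1_J$, we get

$$
\mathbb Qf\le\mathbb Pf+\mathbb E[1\wedge4U]+\mathbb E[gM]. \tag{9}
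$$

The stopped sums of $\xi_i^2$ and of $\sigma_i$ are at most $\frac54(1\wedge W)$ and $\frac54(1\wedge\Sigma)$, respectively. Davis's inequality thus gives $\mathbb E|M|\le C\,\mathbb E[\sqrt{1\wedge W}+(1\wedge\Sigma)]$. With (9), this proves (3).

Also $\mathbb EM^2\le\mathbb EW\le b$ and $\mathbb Eg^2\le\mathbb Pf+4b$. By Cauchy–Schwarz, $\mathbb E[gM]\le\sqrt{b\,\mathbb Pf}+2b$. With (9), this proves (4). ∎

### A.8 Proof of Lemma A.3

Let $T$ be the first $t$ with $\sum_{i\le t}v_i\ge a$, or $k-1$ if there is none. Then $\{t\le T\}\in\mathcal F_t$, and

$$
a\wedge\sum_tw_t\le\sum_{t\le T}(w_t\wedge a)+a\,\mathbf 1\Big\{\sum_tv_t\ge a\Big\},\qquad\sum_{t\le T}(v_t\wedge a)\le2\Big(a\wedge\sum_tv_t\Big).
$$

Taking expectations and using the hypothesis proves the first claim. The second follows by integrating the first, using the identity

$$
\sqrt{1\wedge y}=\tfrac12(1\wedge y)+\tfrac14\int_0^1(a\wedge y)\,a^{-3/2}\,da\qquad(y\ge0).
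$$

∎
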